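\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{definition}[prop]{Definition}
\newtheorem{corollary}[prop]{Corollary}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{remark}[prop]{Remark}

\newcommand{\dout}{\partial_{\rm out}}
\newcommand{\din}{\partial_{\rm in}}
\newcommand{\F}{{\cal F}}

\title{Exact isoperimetry for the outer surface measure of small sets
on configuration spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the dimension free isoperimetric problem for the outer surface
measure of Houdr\'e and Privault, at every volume below a small absolute
constant $\varepsilon_0$. Under a Poisson measure with finite diffuse
intensity, every set of probability $a\in(0,\varepsilon_0)$ has outer
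surface measure greater than $I(a)/\sqrt2$, where $I$ is the Gaussian
isoperimetric function. This value is the infimum over all sets and
intensities. The analogous inequality holds on all biased discrete cubes,
with the same $\varepsilon_0$. On the uniform cube it determines
Talagrand's isoperimetric profile exactly in a neighborhood of volume one.
\end{abstract}

\noindent {\bf Key words:} Poisson measures, surface measures,
isoperimetric profile, discrete cube, shifting, martingales.
\\
{\em Mathematics Subject Classification.} 60E15, 60G57, 60G42, 05D05.

\section{Introduction}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution
function, and let $I=\varphi\circ\Phi^{-1}$. In Gaussian space, the least
surface measure of a set of volume $a$ is $I(a)$, cf. \cite{borell},
\cite{st}. Discrete versions of this theorem go back to Margulis
\cite{margulis}, Talagrand \cite{talagrand}, Bobkov \cite{bobkov}, and
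Bobkov and G\"otze \cite{bg}. Houdr\'e and Privault \cite{hp} posed the
isoperimetric problem on the space $\Omega$ of finite configurations of a
space $X$, under a Poisson measure $\pi$ with finite diffuse intensity
$\sigma$. Their outer surface measure is
$$
\pi_s(\dout A)=\int_{A^c}\sqrt{V_A(\omega)/2}\ \pi(d\omega),
$$
where $V_A(\omega)$ is the $\sigma$-measure of the points whose addition
takes $\omega$ into $A$, plus the number of points whose deletion does so.
The inner surface measure of $A$ is the outer surface measure of $A^c$,
and $\pi_s(\partial A)$ is the sum of the two. Prop.~2.5 of \cite{hp}
gives $\pi_s(\partial A)\geq I(\pi(A))/2$, but the minimal values are not
identified there.

In this paper we find the minimal outer surface measure at all small
volumes. We show that there is an absolute constant $\varepsilon_0>0$ such
that every measurable set with $\pi(A)<\varepsilon_0$ satisfies
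\begin{equation}
\label{main}
\sqrt2\,\pi_s(\dout A)\ \geq\ I(\pi(A))
+\int_A\frac{\pi(d\omega)}{\sqrt{1+\sigma(X)+\omega(X)}}.
\end{equation}
No monotonicity or smallness of influences is assumed. It follows that
$$
\inf_{\sigma}\ \inf_{\pi(A)=a}\pi_s(\dout A)=\frac{I(a)}{\sqrt2},
\qquad 0<a<\varepsilon_0 .
$$
The infimum is not attained, and it is approached by the sets
$\{\omega(B)\geq k\}$ as $k\to\infty$. A restriction on the volume is
necessary, since void sets $\{\omega(B)=0\}$ do better at $a=0.35$. Our
constant $\varepsilon_0$ is effective but very small, and we do not compute
it. We do not determine the profiles of the inner and total surface
measures.

Inequality \eqref{main} is deduced from the same statement on biased
discrete cubes, uniformly in the bias. On the uniform cube, let $h_B(y)$ be
the number of neighbors of $y\in B$ outside $B$, with $h_B=0$ off $B$, and
let ${\cal B}(b)$ be the infimum of $E[\sqrt{h_B}]$ over all dimensions and
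all sets of measure $b$. This profile has been studied in
\cite{talagrand}, \cite{bg}, \cite{bim}, \cite{dir}, see also \cite{kp}.
Durcik, Ivanisvili, Roos and Xie \cite{dirx} computed it at the points
$b=2^{-k}$, and asked in their Remark~2.2 for its sharp behavior as
$b\to1$. The closest earlier result is Remark~3.7 of \cite{dir}, which
gives ${\cal B}(b)\geq(1-o(1))\sqrt2\,I(b)$ as $b\to1$. We obtain the
identity
$$
{\cal B}(b)=\sqrt2\,I(b)\qquad\mbox{for all dyadic } b>1-\varepsilon_0 .
$$
The sharp bounds of \cite{kp}, \cite{bim}, \cite{dir}, \cite{dirx} come
from functions of the volume which satisfy a two-point inequality. We show
that the above identity cannot be reached in this way: ${\cal B}$ differs
from the largest such function. Whether the two coincide was left open in
Sect.~2.1 of \cite{dir}.

Our starting point is Bobkov's induction \cite{bobkov}, with a one-sided
gradient as in \cite{bg}, written in martingale form as in \cite{chl},
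\cite{bm}. The coordinates are exposed one at a time, and one follows the
conditional probability $M$ of $A$. Each step preserves the Gaussian bound
to second order in the jump of $M$, and the third order term has the sign
of $1/2-M$. For the uniform cube this dichotomy appears in Prop.~3.3 of
\cite{dir}. Thus a small set produces a gain at first and a loss later.
For a general set the gain need not cover the loss, because the first
coordinates may have negligible influence. We remove this obstacle by
shifting the set, cf. \cite{frankl}, and exposing its coordinates from both
ends. One end controls the addition of points and the other controls their
deletion. The exploration then carries a clock $w$, and all losses incurred
after the clock shows $w$ are of order $M/\sqrt{1+w}$. On the other hand,
$M$ cannot grow substantially without producing a gain which, on average,
is larger than this by a factor of order $\sqrt{\log(1/a)}$.

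The paper is organized in the following way. Notation is fixed in
Sect.~\ref{s2}, and three two-point inequalities are proved in
Sect.~\ref{s3}. The exploration of a shifted set is constructed in
Sect.~\ref{s4}. The isoperimetric inequality is proved on the cube in
Sect.~\ref{s5}, and on configuration space in Sect.~\ref{s6}, where its
sharpness and two consequences are also given. Sect.~\ref{s7} deals with
the profile ${\cal B}$.

\section{Preliminaries}
\label{s2}
Let $X$ be a Polish space with a finite diffuse Borel measure $\sigma$.
Let $\pi$ be the Poisson measure of intensity $\sigma$ on the set $\Omega$
of finite subsets of $X$, which are identified with their counting
measures. We write $\omega^x=\omega+\delta_x$ if $x\notin\omega$ and
$\omega^x=\omega-\delta_x$ if $x\in\omega$. In the notation of \cite{hp},
$$
D_xF(\omega)=F(\omega)-F(\omega^x),\qquad
D^-_xF(\omega)=(F(\omega^x)-F(\omega))^+ .
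$$
The Mecke formula, cf. Th.~4.1 of \cite{lp}, states that for measurable
$g\geq0$,
\begin{equation}
\label{mecke}
E\left[\int_X g(\omega,\omega^x)\,\sigma(dx)\right]
=E\left[\int_X g(\omega^x,\omega)\,\omega(dx)\right].
\end{equation}
\begin{definition}[\cite{hp}]
For a measurable set $A\subset\Omega$, let
$$
V_A(\omega)=1_{A^c}(\omega)\int_X1_A(\omega^x)\,(\sigma+\omega)(dx).
$$
The outer boundary of $A$ is $\dout A=\{V_A>0\}$, and its surface measure
is $\pi_s(\dout A)=E[\sqrt{V_A/2}]$.
\end{definition}
Let now $0<p<1$ and $q=1-p$. Let $\mu_p$ be the product measure on
$\{0,1\}^n$ under which each coordinate equals $1$ with probability $p$.
We denote by $y^i$ the point $y$ with its $i$th coordinate flipped, and we
set
$$
c(0)=p,\qquad c(1)=q,\qquad W(y)=\sum_{i=1}^n c(y_i).
$$
Thus $c(y_i)$ is the probability that resampling $y_i$ changes it.
\begin{definition}
For $A\subset\{0,1\}^n$, let
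$$
V_A(y)=1_{A^c}(y)\sum_{i=1}^nc(y_i)1_A(y^i),\qquad
S_p(A)=\int\sqrt{V_A}\,d\mu_p .
$$
\end{definition}
The function $I$ is concave on $[0,1]$, symmetric about $1/2$, vanishes at
the endpoints, and satisfies $II''=-1$. By concavity,
$I(s+r(t-s))\geq(1-r)I(s)$ for $r\in[0,1]$. Taylor's formula with integral
remainder therefore gives
\begin{equation}
\label{breg}
0\leq I(s)+I'(s)(t-s)-I(t)\leq\frac{(t-s)^2}{I(s)},
\qquad 0<s<1,\quad 0\leq t\leq1 .
\end{equation}
Let $\rho(s)=I(s)/s$ for $0<s\leq1$. This function is decreasing, with
$\rho(1/4)>1$, and $\rho(s)\sim I'(s)\sim\sqrt{2\log(1/s)}$ as $s\to0$.
Taking $t=0$ in \eqref{breg} we get
\begin{equation}
\label{rho}
\rho(s)-I'(s)\leq\frac1{\rho(s)},\qquad\mbox{that is,}\qquad
-(\rho^2)'(s)\leq\frac2s .
\end{equation}
We also use the concave function $H(s)=-(1-s)\log(1-s)$, for which
$$
H(0)=H(1)=0,\qquad 0\leq H(s)\leq s,\qquad H''(s)=-\frac1{1-s}.
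$$
The letter $C$ denotes a positive absolute constant which may change from
line to line. Numbered constants are absolute and fixed.

\section{Two-point inequalities}
\label{s3}
Throughout this section $\theta_0,\theta_1>0$ satisfy
$\theta_0+\theta_1=1$, and $0\leq m_0<m_1\leq1$. We set
$$
m=\theta_0m_0+\theta_1m_1,\qquad \xi=m_1-m_0,\qquad
v=\theta_0\theta_1,\qquad \eta=\frac\xi m,\qquad \eta_*=\min(1,\eta),
$$
and
$$
I_i=I(m_i),\qquad J=\sqrt{I_0^2+\theta_1\xi^2},\qquad
G=\theta_0(J-I_0)=\frac{v\xi^2}{I_0+J}.
$$
For $f=I$ or $f=H$, let $L_f=f(m)-\theta_0f(m_0)-\theta_1f(m_1)$. In one
step of the induction, $G$ is gained from the boundary and $L_I$ is lost
through the concavity of $I$. The Hermite--Genocchi formula for second
divided differences reads
\begin{equation}
\label{hg}
L_f=\frac{v\xi^2}2E[-f''(\zeta)],\qquad
\zeta=\lambda_0m_0+\lambda m+\lambda_1m_1,
\end{equation}
where $(\lambda_0,\lambda,\lambda_1)$ is uniformly distributed on the
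simplex. Each of these three weights has density $2(1-t)$ on $[0,1]$.
Averaging \eqref{breg} with $s=m$ and $t=m_i$, we also have
\begin{equation}
\label{var}
0\leq L_I\leq v\xi^2/I(m).
\end{equation}
The first lemma says that the gain prevails when $m$ is small, for jumps
of any size.
\begin{lemma}
\label{gain}
There is an absolute constant $\varepsilon_1\in(0,1/4]$ such that
$$
G-L_I\geq\frac{\eta_*}{40}\,G\qquad\mbox{whenever } m\leq\varepsilon_1 .
$$
\end{lemma}
\begin{proof}
By \eqref{hg} and $J\leq I_0+\sqrt{\theta_1}\,\xi$,
\begin{equation}
\label{ratio}
\frac{L_I}G\leq E\left[\frac{I_0}{I(\zeta)}\right]
+E\left[\frac{\sqrt{\theta_1}\,\xi}{I(\zeta)}\right].
\end{equation}
We take $m\leq1/4$, small enough that $I'(2s)\geq\rho(s)/2$ for
$0<s\leq m$.

Consider the first term, which vanishes if $m_0=0$. On $\{\zeta\leq1/2\}$
we have $I(\zeta)\geq I_0$. If in addition $\lambda_1\geq1/2$, then
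$\zeta\geq m_0+\xi/2\geq m_0(1+\eta_*/2)$, so that
$I(\zeta)\geq I_0(1+\eta_*/4)$ and $I_0/I(\zeta)\leq1-\eta_*/5$. The event
$\{\lambda_1\geq1/2\}$ has probability $1/4$. The event $\{\zeta>1/2\}$ is
empty unless $\eta_*=1$. On it we have $1-\zeta\geq(1-\lambda_1)/2$, hence
$I(\zeta)\geq(1-\lambda_1)I(1/2)$. Since $E[1/(1-\lambda_1)]=2$, the first
term is at most
$$
1-\frac{\eta_*}{20}+C\eta_*I(m).
$$

Consider the second term. If $\eta\leq1$, then
$(1-\lambda_0)m\leq\zeta\leq1/2$. Hence $I(\zeta)\geq(1-\lambda_0)I(m)$,
and the term is at most $2\eta/\rho(m)$. If $\eta>1$, put
$s=\sqrt{m\xi}\leq\sqrt m\leq1/2$. Since $\theta_1\xi=m-m_0\leq m$, we have
$\sqrt{\theta_1}\,\xi\leq s$. Moreover,
$$
\zeta\geq\lambda m+\lambda_1\xi\geq s\sqrt{\lambda\lambda_1},\qquad
1-\zeta\geq s(1-\lambda_1).
$$
Thus $I(\zeta)\geq\Lambda I(s)$ with
$\Lambda=\min(\sqrt{\lambda\lambda_1},1-\lambda_1)$. As
$E[1/\Lambda]<\infty$, the term is at most $C/\rho(\sqrt m)$.

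In all cases \eqref{ratio} gives
$$
\frac{L_I}G\leq1-\eta_*\left(\frac1{20}-CI(m)-\frac C{\rho(\sqrt m)}\right),
$$
and the last two terms in the bracket tend to $0$ with $m$.
\end{proof}
The second lemma bounds the loss for every value of $m$, when some boundary
has already been collected.
\begin{lemma}
\label{loss}
Let $u\geq0$, $z_0\geq\sqrt u\,\xi$, $z_1\geq0$, and
$z=\theta_0z_0+\theta_1z_1$. Then
$$
\sqrt{z^2+I(m)^2}\leq\theta_0\sqrt{z_0^2+J^2}+\theta_1\sqrt{z_1^2+I_1^2}
+\frac{C}{\sqrt{1+u}}\,L_H .
$$
\end{lemma}
\begin{proof}
Let $K=I_0+L_I/\theta_0$, so that $\theta_0K+\theta_1I_1=I(m)$. By the
triangle inequality in the plane,
$$
\sqrt{z^2+I(m)^2}\leq\theta_0\sqrt{z_0^2+K^2}+\theta_1\sqrt{z_1^2+I_1^2}.
$$
We may therefore assume $K>J$, that is, $L_I>G$. Then $m>\varepsilon_1$ by
Lemma~\ref{gain}. Since
$$
\sqrt{z_0^2+K^2}-\sqrt{z_0^2+J^2}\leq
\min\left(K-J,\frac{K^2-J^2}{2\sqrt u\,\xi}\right),
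$$
it is enough to prove
\begin{equation}
\label{two}
\theta_0(K-J)\leq CL_H\qquad\mbox{and}\qquad
\theta_0(K^2-J^2)\leq C\xi L_H .
\end{equation}
We have $1/I(\zeta)\leq C/\zeta+C/(1-\zeta)$. Also
$\zeta\geq(1-\lambda_0)\varepsilon_1$, so
$E[1/\zeta]\leq2/\varepsilon_1\leq CE[1/(1-\zeta)]$. By \eqref{hg} we get
$\theta_0(K-J)\leq L_I\leq CL_H$, which is the first bound.

For the second bound, put $b=1-m$ and $b_i=1-m_i$, so that
$b_1<b<b_0$. By symmetry and concavity $I(m)=\rho(b)b$ and
$I_1\geq\rho(b)b_1$, hence
\begin{equation}
\label{K}
K\leq\rho(b)b_0 .
\end{equation}

Assume first that $b_0\leq2b$. Then \eqref{hg} gives
$L_H\geq v\xi^2/(4b)$, and it suffices to show that
$\theta_0(K^2-J^2)\leq Cv\xi^3/b$. If $\xi>\varepsilon_1b/2$, this follows
from \eqref{K} and \eqref{var}, since
$$
\theta_0(K^2-J^2)\leq2KL_I\leq4I(m)L_I\leq4v\xi^2 .
$$
If $\xi\leq\varepsilon_1b/2$, we use $\min(m,b)\geq\varepsilon_1b$. By
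concavity, this gives $I(m)\geq b/C$ and
$$
\left|\frac{I(s)}{I(m)}-1\right|\leq\frac{\xi}{\varepsilon_1b}\leq\frac12,
\qquad m_0\leq s\leq m_1 .
$$
Hence $2I_0L_I\leq v\xi^2(1+C\xi/b)$ by \eqref{hg}. Using \eqref{var} we
obtain
$$
\theta_0(K^2-J^2)=2I_0L_I-v\xi^2+\frac{L_I^2}{\theta_0}
\leq C\frac{v\xi^3}b+\frac{v\xi^4}{I(m)^2}\leq C\frac{v\xi^3}b .
$$

Assume now that $b_0>2b$, so that $b_0\leq2\xi$. From \eqref{K},
$J\geq\rho(b_0)b_0$ and \eqref{rho},
$$
\theta_0(K^2-J^2)\leq\theta_0b_0^2\left(\rho(b)^2-\rho(b_0)^2\right)
\leq4\xi\,\theta_0b_0\log(b_0/b).
$$
On the other hand $L_H=\sum_i\theta_i(b_i\log(b_i/b)-b_i+b)$, and both
terms are nonnegative. Since $1-1/t\leq\frac34\log t$ for $t\geq2$, we have
$L_H\geq\frac14\theta_0b_0\log(b_0/b)$. This proves \eqref{two}.
\end{proof}
The third lemma will show that the growth of a small conditional
probability has to be paid for by gains. Let
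$$
\Psi(w,r)=\frac{((1-r)^+)^3}{\sqrt{1+w}},\qquad
Q_0=\frac{I_0}J\,\frac{\rho(m_0)}{\rho(m)},\qquad
Q_1=\frac{\rho(m_1)}{\rho(m)}.
$$
When $m_0=0$ the value of $Q_0$ plays no role, and we set $Q_0=1$.
\begin{lemma}
\label{progress}
Let $m\leq\varepsilon_1$ and $w,r\geq0$. Let $d_0,d_1\in[0,1]$ satisfy
$\theta_0d_0+\theta_1d_1=v$. Then
$$
\sum_{i=0}^1\theta_im_i\Psi(w+d_i,rQ_i)\leq
m\Psi(w,r)+C_1\frac{G-L_I}{\rho(m)}.
$$
\end{lemma}
\begin{proof}
We may assume $r\leq1$, because $\Psi$ is nonincreasing in $r$ and vanishes
for $r\geq1$. Let $\bar E$ denote the average over $i$ with weights
$\theta_im_i/m$, and put $\Delta_i=1-Q_i$ and $e=G/I(m)$. By
Lemma~\ref{gain} it is enough to show that
\begin{equation}
\label{goal}
\bar E[\Psi(w+d,rQ)]-\Psi(w,r)\leq C\eta_*e .
\end{equation}

We first estimate $\Delta$. We have
$\bar E[Q]=(\theta_0I_0^2/J+\theta_1I_1)/I(m)$ and $L_I\leq G$, so
\begin{equation}
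\label{mean}
\bar E[\Delta]=\frac{L_I+GI_0/J}{I(m)}\leq2e .
\end{equation}
Next, $Q_1\leq1$. By concavity and \eqref{rho},
$$
I_0-\rho(m)m_0\leq(\rho(m)-I'(m))(m-m_0)\leq\theta_1\xi/\rho(m),
$$
hence
$$
\bar E[(Q-1)^+]\leq\frac{\theta_0(I_0-\rho(m)m_0)}{I(m)}
\leq\frac{v\eta}{\rho(m)^2}.
$$
Since $I_0+J\leq(2+\eta)I(m)$, we also have
$e\geq v\eta\eta_*/(3\rho(m)^2)$. Together with \eqref{mean}, this gives
\begin{equation}
\label{abs}
\bar E[|\Delta|]=\bar E[\Delta]+2\bar E[(Q-1)^+]\leq8e/\eta_* .
\end{equation}
The function $\Psi$ is nonincreasing in $w$ and $3$-Lipschitz in $r$, so
\eqref{abs} proves \eqref{goal} when $\eta\geq1/2$.

Let now $\eta<1/2$. Then $m/2\leq m_i\leq1/2$ and $I_0\geq I(m)/2$, so that
$e\leq v\eta^2$ and $\bar E[d]\geq v/2$. Moreover
$$
m/m_1\leq Q_1\leq1,\qquad 1-\xi/I_0\leq Q_0\leq m/m_0,
$$
whence $|\Delta_i|\leq2\eta$. By \eqref{abs},
$$
\bar E[\Delta^2]\leq16e,\qquad\bar E[|\Delta|^3]\leq32\eta e .
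$$
Put $g=1-r$, $\kappa=(1+w)^{-1/2}$, $\kappa'_i=(1+w+d_i)^{-1/2}$, and
$\chi_i=((g+r\Delta_i)^+)^3-g^3$. We have
$$
\chi_i\leq3g^2r\Delta_i+3g\Delta_i^2+|\Delta_i|^3,\qquad
|\chi_i|\leq6g^2|\Delta_i|+6|\Delta_i|^3,
$$
and $\kappa^3d_i/6\leq\kappa-\kappa'_i\leq\kappa^3$. Let $s=g\kappa/\eta$.
Since $g,\kappa\leq1$, the left side of \eqref{goal} is
\begin{align*}
&\kappa\bar E[\chi]-\bar E[(\kappa-\kappa')\chi]-g^3\bar E[\kappa-\kappa']
\\
&\qquad\leq Ce(g\kappa+\eta)+Ce\left(\frac{(g\kappa)^2}\eta+\eta\right)
-\frac{e(g\kappa)^3}{12\eta^2}
\\
&\qquad\leq\eta e\left(C(1+s+s^2)-\frac{s^3}{12}\right).
\end{align*}
The last bracket is bounded above on $[0,\infty)$, which proves
\eqref{goal}.
\end{proof}

\section{Shifted sets and forward-backward exploration}
\label{s4}
\begin{definition}
A set $A\subset\{0,1\}^n$ is called shifted if, whenever $y\in A$, $i<j$,
$y_i=0$ and $y_j=1$, the point obtained by exchanging $y_i$ and $y_j$
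belongs to $A$.
\end{definition}
A shifted set need not be monotone. The next lemma is an instance of the
classical shifting technique \cite{frankl}.
\begin{lemma}
\label{shift}
For every $A\subset\{0,1\}^n$ there is a shifted set $A'$ which has as many
points as $A$ in each level $\{y_1+\cdots+y_n=k\}$, and which satisfies
$S_p(A')\leq S_p(A)$.
\end{lemma}
\begin{proof}
For any two sets $A$ and $B$ we have, pointwise,
\begin{equation}
\label{sub}
\sqrt{V_{A\cup B}}+\sqrt{V_{A\cap B}}\leq\sqrt{V_A}+\sqrt{V_B}.
\end{equation}
Indeed, off $A\cup B$ we have $V_{A\cup B}+V_{A\cap B}=V_A+V_B$ and
$V_{A\cap B}\leq\min(V_A,V_B)$, and the square root is concave. On
$A\setminus B$ the inequality reduces to $V_{A\cap B}\leq V_B$, and
similarly on $B\setminus A$. On $A\cap B$ both sides vanish.

Fix $i<j$ and let $\tau$ exchange the coordinates $i$ and $j$. Let
$P^+=\{y_i>y_j\}$, $P^-=\tau P^+$ and $P^0=\{y_i=y_j\}$. Define $A^*$ to be
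$A\cup\tau A$ on $P^+\cup P^0$, and $A\cap\tau A$ on $P^-\cup P^0$. Both
definitions give $A$ on $P^0$. The sets $A^*$ and $A$ have the same number
of points in each orbit of $\tau$.

No edge of the cube joins $P^+$ to $P^-$. Hence for $y\in P^+$,
$$
V_{A^*}(y)=V_{A\cup\tau A}(y),\qquad
V_{A^*}(\tau y)=V_{A\cap\tau A}(\tau y)=V_{A\cap\tau A}(y).
$$
By \eqref{sub}, the pair $\{y,\tau y\}$ contributes no more to $S_p(A^*)$
than to $S_p(A)$. If $y\in P^0$, its neighbors outside $P^0$ are $y^i$ and
$y^j=\tau(y^i)$. They carry the same weight, so $V_{A^*}(y)=V_A(y)$. Thus
$S_p(A^*)\leq S_p(A)$.

If $A^*\neq A$, the integer $\sum_{y\in A}\sum_kky_k$ strictly decreases.
After finitely many such operations the set is therefore shifted.
\end{proof}
Let now $A$ be shifted, and let $y$ have law $\mu_p$. We expose the
coordinates of $y$ in $n$ steps. After $t$ steps, the exposed set
${\cal E}_t$ consists of a left block and a right block of
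$\{1,\dots,n\}$, both empty when $t=0$. Let
$$
\ell_t=p\,\#\{\mbox{zeros in the left block}\},\qquad
r_t=q\,\#\{\mbox{ones in the right block}\}.
$$
At the next step we extend the left block by one coordinate if
$\ell_t\leq r_t$, and the right block otherwise. Let $(\F_t)$ be the
resulting filtration. Given $\F_t$, the unexposed coordinates are
independent and keep their original law. Define the clock
$$
w_t=\ell_t+r_t,\qquad\mbox{and put}\qquad
u_t=\min(\ell_t,r_t),\qquad\kappa_t=(1+w_t)^{-1/2}.
$$
Whichever block is extended,
\begin{equation}
\label{clock}
0\leq w_{t+1}-w_t\leq1,\qquad E[w_{t+1}-w_t\mid\F_t]=pq .
\end{equation}
By construction $|\ell_t-r_t|\leq1$ and $w_t\leq W(y)$, hence
\begin{equation}
\label{kappa}
(1+u_t)^{-1/2}\leq\sqrt2\,\kappa_t,\qquad\kappa_t\geq(1+W)^{-1/2}.
\end{equation}
Finally, let
$$
M_t=\mu_p(A\mid\F_t),\qquad
V_t=1_{A^c}(y)\sum_{i\in{\cal E}_t}c(y_i)1_A(y^i),\qquad
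U_t=E[\sqrt{V_t}\mid\F_t].
$$
We have $U_0=0$, $U_n=\sqrt{V_A}$ and $M_n=1_A$.

Condition on $\F_t$ with $t<n$, and let $j$ be the next coordinate to be
exposed. We label the two possible values of $y_j$ as branches $0$ and $1$,
in such a way that the corresponding values of $M_{t+1}$ satisfy
$m_0\leq m_1$. Let $\theta_0,\theta_1$ be their probabilities. In the
notation of Sect.~\ref{s3} we then have $m=M_t$, $v=pq$ and $\xi=m_1-m_0$.
Let $z_i$ be the value of $E[\sqrt{V_t}\mid\F_{t+1}]$ on branch $i$, so
that $\theta_0z_0+\theta_1z_1=U_t$.
\begin{lemma}
\label{step}
We have $U_{t+1}\geq\sqrt{z_0^2+\theta_1\xi^2}$ on branch $0$, and
$U_{t+1}\geq z_1$ on branch $1$. Moreover, $z_0\geq\sqrt{u_t}\,\xi$.
\end{lemma}
\begin{proof}
Let $P=\{y\notin A,\ y^j\in A\}$, so that $V_{t+1}=V_t+c(y_j)1_P$. This
gives the bound on branch $1$. On branch $0$ we have $c(y_j)=\theta_1$. On
that branch the events $\{y^j\in A\}$ and $\{y\in A\}$ have conditional
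probabilities $m_1$ and $m_0$, so $P$ has conditional probability at least
$\xi$. The first bound follows from Jensen's inequality for the Euclidean
norm of $(\sqrt{V_t},\sqrt{\theta_1}\,1_P)$.

For the last bound it suffices to show that $V_t\geq u_t$ on $P$. Let
$y\in P$. If $y_j=0$, then for every $i<j$ with $y_i=0$, the point $y^i$ is
obtained from $y^j\in A$ by moving a one from $j$ to $i$. Hence $y^i\in A$,
and $V_t\geq\ell_t$. If $y_j=1$, then for every $i>j$ with $y_i=1$, the
point $y^i$ is obtained from $y^j$ by moving a one from $i$ to $j$. Hence
$y^i\in A$, and $V_t\geq r_t$.
\end{proof}

\section{Isoperimetry on the discrete cube}
\label{s5}
We keep the shifted set $A$ and the notation of Sect.~\ref{s4}, and we let
$$
a=\mu_p(A),\qquad Y_t=\sqrt{U_t^2+I(M_t)^2}.
$$
Then $Y_0=I(a)$ and $E[Y_n]=S_p(A)$. We first bound the loss after a
stopping time, and then the gain before a suitable one.
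\begin{prop}
\label{after}
For every stopping time $T\leq n$,
$$
S_p(A)\geq E[Y_T]-C_2E[\kappa_TM_T].
$$
\end{prop}
\begin{proof}
By Lemmas~\ref{step} and \ref{loss} and by \eqref{kappa},
$$
E[Y_{t+1}\mid\F_t]\geq Y_t-C_2\kappa_t
\left(H(M_t)-E[H(M_{t+1})\mid\F_t]\right).
$$
When $\xi=0$ this is simply the triangle inequality. Since
$\kappa_{t+1}\leq\kappa_t$ and $H\geq0$, the process
$Y_t-C_2\kappa_tH(M_t)$ is a submartingale. Its terminal value is
$\sqrt{V_A}$. We conclude by optional stopping and the bound $H(s)\leq s$.
\end{proof}
\begin{prop}
\label{before}
Assume that $a>0$ and $\rho(a)\geq2\rho(\varepsilon_1)$. There is a
stopping time $T\leq n$ such that
$$
E[Y_T]\geq I(a)+\frac{\rho(a)}{16C_1}E[\kappa_TM_T].
$$
\end{prop}
\begin{proof}
Define an adapted process $\alpha_t\in[0,1]$ by $\alpha_0=1$ and
$$
\alpha_{t+1}=\alpha_tI_0/J\ \ \mbox{on branch $0$ if $\xi>0$},\qquad
\alpha_{t+1}=\alpha_t\ \ \mbox{otherwise}.
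$$
Let
$$
Z_t=\sqrt{1-\alpha_t^2}\,U_t+\alpha_tI(M_t).
$$
Then $Z_0=I(a)$, and $Z_t\leq Y_t$ by the Cauchy--Schwarz inequality.
Suppose that $\xi>0$. On branch $0$ we have
$1-\alpha_{t+1}^2=1-\alpha_t^2+\alpha_t^2\theta_1\xi^2/J^2$. By
Lemma~\ref{step} and the Cauchy--Schwarz inequality,
$$
Z_{t+1}\geq\sqrt{1-\alpha_t^2}\,z_0+\alpha_t\frac{\theta_1\xi^2}J
+\alpha_t\frac{I_0^2}J=\sqrt{1-\alpha_t^2}\,z_0+\alpha_tJ .
$$
On branch $1$ we have $Z_{t+1}\geq\sqrt{1-\alpha_t^2}\,z_1+\alpha_tI_1$.
Hence
\begin{equation}
\label{Z}
E[Z_{t+1}-Z_t\mid\F_t]\geq\alpha_t(G-L_I).
\end{equation}
If $\xi=0$, the left side of \eqref{Z} is nonnegative by Lemma~\ref{step}.

Next, let
$$
R_t=\frac{\alpha_t\rho(M_t)}{\rho(a)}\ \ \mbox{if }M_t>0,\qquad
R_t=0\ \ \mbox{if }M_t=0,\qquad N_t=M_t\Psi(w_t,R_t).
$$
Let $T$ be the first time at which $R_t\leq1/2$. We have $R_0=1$ and
$R_n=0$, so $T\leq n$, and
\begin{equation}
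\label{N}
N_0=0,\qquad N_T\geq\kappa_TM_T/8 .
\end{equation}
On $\{t<T\}$ we have $\alpha_t\rho(M_t)>\rho(a)/2\geq\rho(\varepsilon_1)$,
hence $0<M_t\leq\varepsilon_1$. If $\xi>0$, then $R_{t+1}=R_tQ_i$ on each
branch with $m_i>0$. By \eqref{clock} we may apply Lemma~\ref{progress},
which together with \eqref{Z} yields
$$
E[N_{t+1}-N_t\mid\F_t]\leq C_1\frac{G-L_I}{\rho(M_t)}
\leq\frac{2C_1}{\rho(a)}\,\alpha_t(G-L_I)
\leq\frac{2C_1}{\rho(a)}E[Z_{t+1}-Z_t\mid\F_t].
$$
If $\xi=0$, then $N_{t+1}\leq N_t$, and the inequality between the two
extreme terms still holds. Summing over $t<T$ and taking expectations we
get
$$
E[N_T]\leq\frac{2C_1}{\rho(a)}\left(E[Z_T]-I(a)\right).
$$
The result follows from \eqref{N} and $Z_T\leq Y_T$.
\end{proof}
\begin{theorem}
\label{cube}
There is an absolute constant $\varepsilon_0>0$ such that for all $n\geq1$,
all $p\in(0,1)$ and all $A\subset\{0,1\}^n$ with
$\mu_p(A)<\varepsilon_0$,
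$$
S_p(A)\geq I(\mu_p(A))+\int_A\frac{d\mu_p}{\sqrt{1+W}} .
$$
\end{theorem}
\begin{proof}
Choose $\varepsilon_0\in(0,1/4]$ such that
$$
\rho(\varepsilon_0)\geq\max\left(2\rho(\varepsilon_1),\,16C_1(C_2+1)\right).
$$
The right side of the inequality depends only on the number of points of
$A$ in each level. By Lemma~\ref{shift} we may therefore assume that $A$ is
shifted, and we may clearly assume that it is nonempty.
Props.~\ref{after} and \ref{before} give
$$
S_p(A)\geq I(a)+E[\kappa_TM_T]=I(a)+E[\kappa_T1_A],
$$
and it remains to use \eqref{kappa}.
\end{proof}
For fixed $p$, the sets $A=\{y_1+\cdots+y_n\geq k\}$ satisfy
$$
S_p(A)=\sqrt{p(n-k+1)}\ \mu_p(y_1+\cdots+y_n=k-1).
$$
By the de Moivre--Laplace theorem this tends to $I(a)$ when $n\to\infty$
and $\mu_p(A)\to a\in(0,1)$. Th.~\ref{cube} is thus sharp for every $p$.

\section{Isoperimetry on configuration space}
\label{s6}
Since $\varepsilon_0$ does not depend on $p$, we can pass to the Poisson
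limit.
\begin{theorem}
\label{poisson}
Let $\sigma$ be a finite diffuse measure on a Polish space $X$. Every
measurable set $A\subset\Omega$ with $\pi(A)<\varepsilon_0$ satisfies
$$
\sqrt2\,\pi_s(\dout A)\geq I(\pi(A))
+\int_A\frac{\pi(d\omega)}{\sqrt{1+\sigma(X)+\omega(X)}} .
$$
\end{theorem}
\begin{proof}
For measurable sets $A,A'$ we have
$$
|V_A-V_{A'}|(\omega)\leq\int_X\left(1_{A\triangle A'}(\omega)
+1_{A\triangle A'}(\omega^x)\right)(\sigma+\omega)(dx).
$$
By \eqref{mecke} and $|\sqrt s-\sqrt t|^2\leq|s-t|$, it follows that
\begin{equation}
\label{cont}
\left|E[\sqrt{V_A}]-E[\sqrt{V_{A'}}]\right|^2
\leq2E\left[(\sigma(X)+\omega(X))1_{A\triangle A'}\right].
\end{equation}
In particular null sets play no role. By the isomorphism theorem for
diffuse measures, we may take $X$ to be an interval with Lebesgue measure.

For $n$ a power of $2$, divide $X$ into $n$ equal cells, and let
$y_i(\omega)$ be the indicator that the $i$th cell is occupied. Then
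$y(\omega)$ has law $\mu_p$ with $p=1-e^{-\sigma(X)/n}\leq\sigma(X)/n$, and
\begin{equation}
\label{W}
W(y(\omega))\leq\sigma(X)+\omega(X).
\end{equation}
The $\sigma$-algebras generated by these vectors increase with $n$, and
they generate the $\sigma$-algebra of $\Omega$. Hence there are sets
$B_n\subset\{0,1\}^n$ such that $A_n=\{y(\omega)\in B_n\}$ satisfies
$\pi(A_n\triangle A)\to0$.

If no cell contains two points of $\omega$, then
$V_{B_n}(y(\omega))\leq V_{A_n}(\omega)$, because $p\leq\sigma(X)/n$ and
$q\leq1$. The complementary event has probability tending to $0$, and on it
we use $V_{B_n}\leq W$ and \eqref{W}. Together with \eqref{cont} this gives
$$
\limsup_{n\to\infty}S_p(B_n)\leq E[\sqrt{V_A}]=\sqrt2\,\pi_s(\dout A).
$$
For large $n$ we have $\mu_p(B_n)=\pi(A_n)<\varepsilon_0$. By
Th.~\ref{cube} and \eqref{W},
$$
S_p(B_n)\geq I(\pi(A_n))
+\int_{A_n}\frac{\pi(d\omega)}{\sqrt{1+\sigma(X)+\omega(X)}},
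$$
and we let $n\to\infty$.
\end{proof}
Let ${\cal I}_\sigma(a)=\inf\{\pi_s(\dout A)\ :\ \pi(A)=a\}$ denote the
outer isoperimetric profile at intensity $\sigma$, with
$\inf\emptyset=+\infty$.
\begin{theorem}
\label{profile}
Let $0<a<\varepsilon_0$. Then ${\cal I}_\sigma(a)>I(a)/\sqrt2$ for every
finite diffuse $\sigma$. Moreover, there are constants $c_a,C_a>0$ such
that, when $\sigma(X)$ is large enough in terms of $a$,
$$
\frac{c_a}{\sqrt{\sigma(X)}}\leq{\cal I}_\sigma(a)-\frac{I(a)}{\sqrt2}
\leq\frac{C_a}{\sqrt{\sigma(X)}} .
$$
In particular, $\inf_\sigma{\cal I}_\sigma(a)=I(a)/\sqrt2$.
\end{theorem}
\begin{proof}
If $\pi(A)=a$, then $E[\omega(X)\mid A]\leq\sigma(X)/a$. By Jensen's
inequality, the integral in Th.~\ref{poisson} is at least
$a(1+2\sigma(X)/a)^{-1/2}$. This proves the lower bounds.

For $k\geq1$, let $t_k$ be the mean of the Poisson variable which is at
least $k$ with probability $a$. By the Berry--Esseen theorem, as
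$k\to\infty$ we have $t_k\sim k$ and
$$
\frac{t_k-k}{\sqrt{t_k}}=\Phi^{-1}(a)+O(k^{-1/2}).
$$
Take $k=\lfloor\sigma(X)/2\rfloor$. When $\sigma(X)$ is large there is a
Borel set $B$ with $\sigma(B)=t_k$. The set $A=\{\omega(B)\geq k\}$ has
probability $a$, and $V_A=t_k1_{\{\omega(B)=k-1\}}$. By Stirling's formula,
$$
\sqrt2\,\pi_s(\dout A)=\sqrt{t_k}\,e^{-t_k}\frac{t_k^{k-1}}{(k-1)!}
=I(a)+O(k^{-1/2}),
$$
with implied constants depending only on $a$.
\end{proof}
\begin{remark}
\rm
The void set $A=\{\omega(B)=0\}$ of probability $a$ has
$\sqrt2\,\pi_s(\dout A)=a\log(1/a)$. At $a=0.35$ this equals
$0.3674\ldots$, whereas $I(a)=0.370\ldots$ Hence Th.~\ref{poisson} does not
extend to all volumes. It has no analog for the inner boundary of small
sets either, since $A=\{\omega(B)\geq1\}$ satisfies
$\sqrt2\,\pi_s(\din A)\leq\pi(A)$.
\end{remark}
We close this section with a sharp inequality of Margulis type between the
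vertex and edge boundaries, and with a functional inequality.
\begin{corollary}
Let $\sigma$ be finite and diffuse.
\begin{description}
\item{a)} If $A\subset\Omega$ is measurable and $0<\pi(A)<\varepsilon_0$,
then
$$
\pi(\dout A)\,E\left[|D1_A|_{L^1(\sigma)}\right]>I(\pi(A))^2 .
$$
At each such volume, the right side is the infimum of the left side over
all sets and intensities.
\item{b)} If $F\geq0$ is measurable and $\pi(F>0)<\varepsilon_0$, then
$$
\int_0^\infty I(\pi(F>t))\,dt\leq
E\left[\int_0^\infty\sqrt{(\sigma+\omega)(\{x\ :\ D^-_xF>s\})}\,ds\right].
$$
\end{description}
\end{corollary}
\begin{proof}
By \eqref{mecke} we have $E[V_A]=E[|D1_A|_{L^1(\sigma)}]$. Part $a)$ then
follows from Th.~\ref{poisson} and the Cauchy--Schwarz inequality, which is
an equality for the sets used in the proof of Th.~\ref{profile}. For $b)$,
apply Th.~\ref{poisson} to $\{F>t\}$ and integrate in $t$, using
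$$
V_{\{F>t\}}(\omega)=1_{\{F(\omega)\leq t\}}\,
(\sigma+\omega)(\{x\ :\ D^-_xF(\omega)>t-F(\omega)\}). \qedhere
$$
\end{proof}

\section{A remark on Talagrand's profile}
\label{s7}
Let $p=1/2$, so that $h_B=2V_{B^c}$. For dyadic $b\in[0,1]$, recall that
$$
{\cal B}(b)=\inf_{n\geq1}\ \inf\left\{E[\sqrt{h_B}]\ :\
B\subset\{0,1\}^n,\ \mu_{1/2}(B)=b\right\}.
$$
\begin{theorem}
\label{tal}
We have ${\cal B}(b)\leq\sqrt2\,I(b)$ for all dyadic $b\in(0,1)$, with
equality when $b>1-\varepsilon_0$.
\end{theorem}
\begin{proof}
The lower bound for $b>1-\varepsilon_0$ is Th.~\ref{cube} applied to
$A=B^c$.

For the upper bound take $n$ large. Let $A$ consist of all the levels above
some level $k$, together with a lexicographic initial segment of level $k$,
chosen so that $B=A^c$ has measure $b$. Then $k=n/2+O(\sqrt n)$. The
function $h_B$ is at most $n-k+1$ and is supported on the levels $k$ and
$k-1$, each of which has measure $(2I(b)+o(1))/\sqrt n$.

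Fix $r$, and divide the cube into $2^r$ subcubes according to the first $r$
coordinates. Each subcube carries a fraction $2^{-r}+o(1)$ of both levels.
With at most one exception, the level $k$ of a subcube is either contained
in $A$ or disjoint from $A$. In the first case $h_B=0$ on its level $k$. In
the second case $h_B\leq r$ on its level $k-1$. Hence
$$
E[\sqrt{h_B}]\leq\frac{2I(b)+o(1)}{\sqrt n}
\left((1+2^{-r})\sqrt{n/2}+\sqrt r\right).
$$
Let $n\to\infty$ and then $r\to\infty$.
\end{proof}
The induction of Kahn and Park \cite{kp} shows that ${\cal B}\geq f$ for
every nonnegative function $f$ which vanishes at $0$ and $1$ and satisfies
\begin{equation}
\label{kp}
2f\left(\frac{s+t}2\right)\leq f(s)+
\max\left(\sqrt{(t-s)^2+f(t)^2},\ t-s+(\sqrt2-1)f(t)\right)
\end{equation}
for all dyadic $s\leq t$. The supremum of these functions again satisfies
\eqref{kp}, and is called the envelope in Def.~2.7 of \cite{dir}.
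\begin{corollary}
The profile ${\cal B}$ does not satisfy \eqref{kp}. In particular it is not
equal to the envelope.
\end{corollary}
\begin{proof}
Suppose that it does. Let $h$ be a small negative power of $2$, and consider
the multiples of $h$ in $[1/2,1-\varepsilon_0/2]$. On this grid ${\cal B}$
is bounded below by a positive absolute constant, by \cite{talagrand}. At
interior grid points, \eqref{kp} therefore gives
$$
{\cal B}(s-h)-2{\cal B}(s)+{\cal B}(s+h)\geq-\frac{2h^2}{{\cal B}(s+h)}.
$$
The function $\sqrt2\,I$ satisfies the same relation with equality, up to
an error $O(h^3)$. By Th.~\ref{tal}, $g=\sqrt2\,I-{\cal B}$ is nonnegative
and vanishes at the last two grid points. By subtraction,
$$
g(s-h)-2g(s)+g(s+h)\leq Ch^2(g(s+h)+h).
$$
Summing twice from the right we get $g(s)\leq Ch\sum_{t>s}(g(t)+h)$, where
$t$ ranges over the grid. The discrete Gronwall lemma yields
$g(1/2)\leq Ch$, and hence $g(1/2)=0$. But half-cubes show that
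${\cal B}(1/2)\leq1/2<\sqrt2\,I(1/2)$, a contradiction.
\end{proof}

\end{document}
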